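# Flow Matching without Complete Records: The Minimax Cost of Missing Entries in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models are often trained on high-dimensional data in which no record is complete. We determine how many such records are needed when no completion oracle is available. Let the data law have intrinsic dimension $k$, measured by covering numbers, and let each entry be missing independently with probability $\rho$. For $\rho<1/2$ and every ambient dimension $d\ge\log_2 n+3$, the minimax Wasserstein error from $n$ records is
$$
n^{-1/\max\{2,\,k\alpha\}},\qquad \alpha=\log_2\frac{2-\rho}{1-\rho},
$$
up to powers of $\log n$ that do not depend on $d$. Missing entries thus multiply the intrinsic dimension by exactly $\alpha$. The rate is attained by ordinary flow matching on an endpoint law computed in polynomial time, with no smoothness or incoherence assumption. For $\rho\ge1/2$ the rate remains polynomial and free of $d$, and we locate the multiplier in $[\alpha,\alpha+1)$. On the same class, the conditional completion law cannot be learned at any uniform rate.

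## 1 Introduction

Flow matching fits a velocity field by regression on paths that end at data points (Lipman et al., 2023; Liu et al., 2023). An incomplete record does not specify such an endpoint. Khan, Nahim and Ju (2026) propose to draw its missing coordinates from a completion model. They prove that the true completion law reproduces the complete-data objective and, with one draw per record, its variance. For a learned model they bound the generation error by a completion error $\varepsilon_\phi$. They leave open what happens when everything must be learned from the incomplete sample.

This question is hardest in high dimension. If each of $d$ entries is missing with probability $\rho$, a record is complete with probability $(1-\rho)^d$. Once $d$ is much larger than $\log n$, the sample typically has no complete record. With complete data, low intrinsic dimension makes learning possible for any $d$. It is not clear that this survives masking, because the small-scale differences between data points may lie in a few coordinates, which are often hidden.

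We show that it survives, at a price that can be computed. For $k\ge2$, accuracy $\varepsilon$ takes about $\varepsilon^{-k}$ complete records. When $\rho<1/2$, it takes about $\varepsilon^{-k\alpha}$ incomplete ones. The multiplier $\alpha$ is $1.08$ at $\rho=0.1$ and $1.28$ at $\rho=0.3$, and it tends to $\log_23$ as $\rho\uparrow1/2$. So $n$ incomplete records, which are worth $n$ complete records given an oracle, are worth about $n^{1/\alpha}$ without one.

**Contributions.**

- We find the minimax exponent for every $\rho<1/2$ and attain it in polynomial time. The lower bound applies to every generative method. For $\rho\ge1/2$ we prove dimension-free bounds whose multipliers differ by less than one.
- We construct unbiased estimators of $K$ cell probabilities from one masked record, with total second moment at most $K^{\alpha-1}$ in any dimension. We then reduce the continuous problem to finite ones with only logarithmic loss.
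- We obtain an end-to-end guarantee for flow matching, and show that no uniform guarantee can be derived by bounding $\varepsilon_\phi$.

## 2 Related Work

**Generative modeling with incomplete data.** AmbientGAN and Ambient Diffusion train generators on corrupted samples (Bora et al., 2018; Daras et al., 2023). Kholkin et al. (2026) analyze iterated imputation at the population level. The closest nonparametric rates are those of Chérief-Abdellatif and Näf (2026) and Zou et al. (2026). They recover the complete-data rate for Hölder densities in fixed dimension, up to logarithms, under general missing-at-random mechanisms. They require the probability of a complete record to be at least some $c_0>0$, and pay a factor $c_0^{-1/2}$. Our mechanism is more special, but here $c_0=(1-\rho)^d$, and our bounds do not depend on it. With complete data, Wasserstein rates under covering assumptions are classical (Dudley, 1969; Boissard and Le Gouic, 2014; Weed and Bach, 2019).

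**Population recovery.** Learning a law on binary strings from erased copies was introduced by Dvir et al. (2012) and Wigderson and Yehudayoff (2012), and solved in polynomial time by Moitra and Saks (2013). Estimating one atom to accuracy $\delta$ takes $\delta^{-2\max\{1,\rho/(1-\rho)\}}$ samples up to logarithms (Polyanskiy et al., 2017; see also De et al., 2020). For a law with $K$ atoms and constant total variation error, this gives about $K^2$ samples however small $\rho$ is. We show that the right order for $\rho<1/2$ is $K^\alpha$. We borrow product-form estimators and the extension and pruning of prefixes from Dvir et al. Removing distant points first, and reversing a noise operator on sparse functions, are ideas of Lovett and Zhang (2015); see also De et al. (2016). Our inductions through two-point inequalities are in the style of Kane and Tao (2017).

**Imputation and localization.** Our first step is nearest-neighbor hot-deck imputation (Little and Rubin, 2019). Eriksson et al. (2012) analyze neighbors found from partial distances under incoherence. We also use the sparse partitions of Awerbuch and Peleg (1990), randomly shifted grids, and the metric median (Hsu and Sabato, 2016).

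## 3 Preliminaries and Problem Setup

Let $X\sim p^\star$ take values in $\mathbb R^d$. Superscripts index coordinates. Let $X_0\sim p_0=N(0,I_d)$ and $T\sim\mathrm{Unif}[0,1]$ be independent. The endpoint loss of a field $v_\theta$ and the complete-data objective are
$$
g_\theta(x)=\mathbb E\big\|v_\theta((1-T)X_0+Tx,\,T)-(x-X_0)\big\|_2^2,\qquad \mathcal L_{\rm FM}(\theta)=\int g_\theta\,dp^\star .
$$

**Incomplete observations.** We observe $n$ independent copies of $O=(\Lambda,X_\Lambda)$, where $\Lambda\subseteq[d]$ is the set of observed coordinates.

**Assumption 3.1 (Independent masking).** The set $\Lambda$ is independent of $X$ and contains each coordinate independently with probability $q=1-\rho\in(0,1)$.

**Assumption 3.2 (Intrinsic dimension).** The support $S$ of $p^\star$ lies in the Euclidean unit ball. For every $r\in(0,1]$ it can be covered by at most $Ar^{-k}$ sets of diameter at most $r$.

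Here $k>0$ and $A\ge2$. Let $\mathcal P_d(k,A)$ be the class of these laws. After rescaling, Assumption 3.2 covers all laws on compact $k$-dimensional smooth manifolds and on Lipschitz images of $[0,1]^k$. The minimax risk is
$$
\mathcal R_{n,d}=\inf_{\widehat p}\ \sup_{p^\star\in\mathcal P_d(k,A)}\mathbb E\,W_1(\widehat p,p^\star).
$$
Estimators may be randomized. They know $q,k,A$ but not $S$. Define
$$
\alpha=\log_2(1+1/q),\qquad
\bar\alpha=\begin{cases}\alpha,&\rho<1/2,\\ \log_2(2/q),&\rho\ge1/2.\end{cases}
$$
Then $1<\alpha\le\bar\alpha<\alpha+1$.

## 4 Flow Matching with Corrected Endpoints

All proofs are in Appendix B.

**1) Missing entries multiply the intrinsic dimension.**

**Theorem 4.1 (Minimax rate without complete records).** There are $c,C>0$, depending only on $(\rho,k,A)$, such that the following hold for all $n\ge3$.

(a) For every $d$ there is an estimator $\widehat p$, finitely supported in the unit ball, with
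$$
\sup_{p^\star\in\mathcal P_d(k,A)}\mathbb E\,W_1(\widehat p,p^\star)\le \mathcal E_n:=C(\log n)^C\,n^{-1/\max\{2,\,k\bar\alpha\}}.
$$
For $\rho<1/2$ it can be computed with a number of real-arithmetic operations polynomial in $n$ and $d$.

(b) For every $d\ge\log_2n+3$,
$$
\mathcal R_{n,d}\ge\frac{c}{\log n}\,n^{-1/\max\{2,\,k\alpha\}}.
$$

For $\rho<1/2$ the two exponents are equal. Some condition on $d$ is needed in (b). If $d=o(\log n)$, the sample contains $n^{1-o(1)}$ complete records, and the complete-data exponent applies.

**2) The estimator imputes first and then corrects the distribution.** At each dyadic scale $h$ it takes four steps.

1. It fills in pilot records from their neighbors. A filled record has error about $h$ outside polylogarithmically many coordinates, on which it may be badly wrong.
2. It clusters the filled records. Each new record is assigned a cluster center, using a vanishing fraction of its observed entries.
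3. It rounds the difference from the center on a randomly shifted grid. The resulting string has few nonzero entries and about $h^{-k}$ possible values. The remaining observed entries give a masked copy of it.
4. It estimates the law of that string by Theorem 5.2 below.

The estimates are summed across scales and projected onto the probability measures.

**3) The ordinary flow-matching loss inherits the rate.** Train with endpoints drawn from $\widehat p$, so that the objective is $\widehat{\mathcal L}(\theta)=\int g_\theta\,d\widehat p$.

**Corollary 4.2 (End-to-end guarantee).**

(a) Let $\widehat v$ minimize this objective over all fields. Its flow, started from $p_0$ and stopped at time $1-1/(n\sqrt d)$, generates a law at expected $W_1$ distance at most $\mathcal E_n+2/n$ from $p^\star$.

(b) Suppose $g_\theta$ is $L_g$-Lipschitz on the unit ball for every $\theta\in\Theta$. If $\widehat\theta$ minimizes $\widehat{\mathcal L}$ over $\Theta$ to within $\varepsilon_{\rm opt}$, then
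$$
\mathbb E\,\mathcal L_{\rm FM}(\widehat\theta)\le\inf_{\theta\in\Theta}\mathcal L_{\rm FM}(\theta)+2L_g\mathcal E_n+\varepsilon_{\rm opt}.
$$

Here the endpoints and the field are learned from the same incomplete sample.

**4) The completion law is harder to learn than the data law.** For a completion model $q_\phi$, the error used by Khan et al. is
$$
\varepsilon_\phi=\mathbb E_O\,W_1\big(q_\phi(\cdot\mid O),\ \mathrm{Law}(X_{-\Lambda}\mid O)\big).
$$

**Proposition 4.3 (No uniform rate for completion).** For every $d\ge2$, every $n$, and every rule that fits $q_\phi$ from $n$ records, $\sup_{p^\star\in\mathcal P_d(k,A)}\mathbb E\,\varepsilon_\phi\ge q\rho/4$.

## 5 Finite-Sample Analysis

The exponent comes from a finite problem. Let $\Sigma$ be a countable alphabet with a distinguished blank symbol $0$. Strings in $\Sigma^d$ are masked as in Assumption 3.1. An observed blank is distinct from a missing entry.

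**1) Unbiased correction has polynomial variance.** A set of words is *prefix-free* if none of them is a prefix of another.

**Theorem 5.1 (Variance without an oracle).** Let $\rho\le1/2$, and let $\mathcal C$ be a finite prefix-free set of words of length at most $d$. There are statistics $(\psi_u)_{u\in\mathcal C}$ of a masked string, with $\psi_u$ depending only on its first $|u|$ positions, such that for every underlying string $z\in\Sigma^d$,
$$
\mathbb E\,\psi_u=\mathbf 1\{z\text{ begins with }u\},\qquad \mathbb E\sum_{u\in\mathcal C}\psi_u^2\le|\mathcal C|^{\alpha-1}.
$$

For comparison, inverse-probability weighting gives second moment $q^{-|u|}$ when $z$ begins with $u$.

**2) A law with $K$ atoms needs about $K^\alpha$ records when $\rho<1/2$.**

**Theorem 5.2 (Finite laws with unknown support).** Let $K,s\ge1$ be known. Suppose $\mu$ is supported on at most $K$ strings, each with at most $s$ nonblank entries. From $n\ge2$ masked samples one can construct a finitely supported signed measure $\widehat\mu$ with
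$$
\mathbb E\|\widehat\mu-\mu\|_1\le C_0\,s^2\sqrt{\frac{K^{\bar\alpha}\log(nK)}{qn}},
$$
where $C_0$ is universal. For $\rho<1/2$ the construction takes time polynomial in $n,d,K,s$.

**Proposition 5.3 (The exponent $\alpha$ is necessary).** Let $m\ge m_0(q)$ and $n\le2^{\alpha m}/4$. There is a finite family of laws on $\{0,1\}^m$, pairwise at total variation distance at least $1/(32m)$, such that every rule based on $n$ masked samples misidentifies some member with probability at least $1/2$.

The cube has $\binom mt$ interactions of order $t$, and each is visible in a fraction $q^t$ of the records. Learning a signal spread over all of them takes about $\binom mtq^{-t}$ records. The largest of these numbers is about $(1+1/q)^m=2^{\alpha m}$. Theorem 5.2 shows that, for $\rho<1/2$, no set of $2^m$ strings is harder, apart from factors polynomial in $s$ and logarithms.

**3) The penalty comes from differences concentrated on few coordinates.**

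**Proposition 5.4 (Incoherent supports).** Suppose in addition that
$$
\|x-y\|_\infty\le\frac{\|x-y\|_2}{3(\log n)^{3/2}}\qquad\text{for all }x,y\in S.
$$
Then, for every $\rho<1$, nearest-neighbor imputation alone has risk at most $C(\log n)^Cn^{-1/\max\{2,k\}}$, with $C=C(\rho,k,A)$.

**Scope.** For $\rho\ge1/2$ the exponent is not determined exactly, although $\bar\alpha/\alpha\to1$ as $\rho\to1$. The upper bounds need independent masking. Known unequal observation rates $q_i\ge q$ are covered by discarding entries at random. The lower bound applies to every class of mechanisms that contains independent masking. Its hard instance is a Cantor-type set, and we do not claim that the penalty persists on manifolds of bounded reach. The logarithmic factors are large, and we report no experiments.

## 6 Conclusion and Future Work

Low intrinsic dimension suffices for generative learning when no record is complete, at any missing rate below one and in any ambient dimension. Below missing rate $1/2$, the exact worst-case cost is to replace $k$ by $k\log_2\frac{2-\rho}{1-\rho}$.

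We conjecture that the same formula holds for $\rho\ge1/2$. Dependent masks and the effect of smoothness are further open questions.

## Appendix A. Notation and Standard Tools

Write $\ell=\log n$ and $M^i=\mathbf 1\{i\in\Lambda\}$. The symbol $\lesssim$ hides a factor $C\ell^C$ with $C$ depending only on $(\rho,k,A)$. All $o(1)$ terms are uniform in $d$ and $p^\star$. An *$\eta$-mask* contains each coordinate independently with probability $\eta$.

For a signed measure $f$ on strings, $\mathcal Tf$ is its image under masking. We write $H^2(\mu,\mu')=\sum(\sqrt\mu-\sqrt{\mu'})^2$. For a signed measure of total mass zero, $\|\cdot\|_{\rm KR}$ is the supremum of its integrals against $1$-Lipschitz functions. Thus $W_1(p,p')=\|p-p'\|_{\rm KR}$.

For $h_j=2^{-j}$ and $\lambda\subseteq[d]$, set
$$
\Delta_j(x,y;\lambda)^2=\sum_{i\in\lambda}\min\{1,(x^i-y^i)^2/h_j^2\}.
$$
Then $\Delta_j(x,y):=\Delta_j(x,y;[d])$ is a metric, and $\Delta_j(x,y)\le\|x-y\|_2/h_j$.

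**Lemma A.1 (Subsampled distances).** If $\lambda$ is an $\eta$-mask and $b\ge0$, then
$$
\Pr\{\Delta_j(x,y;\lambda)\le b\}\le\exp\{b^2-\eta\Delta_j(x,y)^2/2\}.
$$

*Proof.* For $u\in[0,1]$ we have $1-\eta+\eta e^{-u}\le e^{-\eta u/2}$. Apply Markov's inequality to $\exp\{-\Delta_j(x,y;\lambda)^2\}$. ∎

**Lemma A.2 (Sparse partitions).** Let $b>0$. A metric space with at most $n$ points has a partition into clusters, each within distance $b\log_2n$ of a center, such that every subset of diameter at most $b$ meets at most $1+\log_2n$ clusters.

*Proof.* Proceed in phases. At the start of a phase let $V$ be the set of unclustered points. While $V$ is nonempty, pick $v\in V$ and the least integer $t\ge0$ with
$$
|B_V(v,(t+1)b)|\le2|B_V(v,tb)|,
$$
where $B_V$ denotes a closed ball in $V$. Then $t\le\log_2n$. Make the smaller ball a cluster and delete the larger ball from $V$.

Clusters formed in one phase are more than $b$ apart. Together they contain at least half of the points that were unclustered at its start. Hence there are at most $1+\log_2n$ phases. ∎

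**Lemma A.3 (Likelihood over a finite class).** If the sampling law $P$ lies in a finite class $\mathcal F$, the maximum likelihood estimator from $n$ samples satisfies $\mathbb EH^2(\widehat P,P)\le2(1+\log|\mathcal F|)/n$.

*Proof.* Apply Markov's inequality to the square root of the likelihood ratio. The likelihood of $P'$ is at least that of $P$ with probability at most $e^{-nH^2(P,P')/2}$. Take a union bound and integrate the tail. ∎

## Appendix B. Full Proofs of the Results in Sections 4 and 5

### B.1 A Scalar Inequality

**Lemma B.1.** Let $0<\omega\le1$. Set $\gamma=\log_2(1+\omega/2)$, $r=1/(1-\gamma)$ and $\varphi(w)=w+\omega w(1-w)$. If $w_a\ge0$ and $\sum_aw_a\le1$, then $\sum_a\varphi(w_a)^r\le1$.

*Proof.* The function $\varphi$ is increasing on $[0,1]$, and $\varphi(1/2)^r=1/2$.

*Two points.* We first show that
$$
\varphi(w)^r+\varphi(1-w)^r\le1. \tag{1}
$$
By symmetry and continuity, take $w=(1+t)/2$ with $0\le t<1$. The numbers $\varphi(w)$ and $\varphi(1-w)$ have difference $t$ and sum $1+\frac\omega2(1-t^2)$.

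Parametrize the arc $\{a^r+b^r=1,\ a\ge b>0\}$ by $a/b=e^{2x}$. Then
$$
a-b=\frac{2\sinh x}{(2\cosh rx)^{1/r}}
$$
increases from $0$ to $1$ as $x$ runs over $[0,\infty)$. Choose the point with $a-b=t$. It suffices to prove
$$
G(t):=a+b-1-\tfrac\omega2(1-t^2)\ge0,
$$
since then $\varphi(w)\le a$ and $\varphi(1-w)\le b$. We have $G(0)=2^\gamma-1-\omega/2=0$ and $G(1-)=0$.

Put $p=r-1>0$. Along the arc, $d(a+b)/dt=-\tanh px$. Therefore
$$
G'(t)=t\,(\omega-\Phi(x)),\qquad \Phi(x)=\frac{\tanh px}{t}.
$$
Differentiation gives
$$
(\log\Phi)'(x)=\frac{p}{\sinh px\,\cosh px}-\frac{\cosh px}{\sinh x\,\cosh rx}.
$$
After clearing denominators, this has the sign of
$$
E(x)=2p\sinh((p+2)x)-(2p+1)\sinh px-\sinh3px .
$$
For odd $m$, the coefficient of $x^m/m!$ in $E$ is $(p+2)^me(m)$, where
$$
e(m)=2p-(2p+1)\Big(\frac p{p+2}\Big)^m-\Big(\frac{3p}{p+2}\Big)^m .
$$
The function $e$ is concave and $e(1)=0$. So once a coefficient is negative, all later ones are. If none is negative, then $E\ge0$. If the first negative one has index $m_1$, then $E(x)/x^{m_1}$ is nonincreasing.

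In both cases $\Phi$ is nondecreasing up to some $x_0\in[0,\infty]$ and nonincreasing afterwards. Since $\Phi(x)\to1$ as $x\to\infty$, we have $\Phi\ge1\ge\omega$ beyond $x_0$. Thus $\{\Phi<\omega\}$ is an initial interval, so $G$ first rises and then falls. As $G$ vanishes at both ends, $G\ge0$. This proves (1).

*Many points.* On $(0,1/2]$, the logarithmic derivative of $\varphi(w)^r/w$ is
$$
\frac{r-1}w-\frac{r\omega}{1+\omega(1-w)}\ge2r\Big(\gamma-\frac\omega{2+\omega}\Big)\ge0,
$$
because $\log(1+y)\ge y/(1+y)$. Hence $\varphi^r$ is superadditive on $[0,1/2]$, and $\varphi(w)^r\le w$ there. This settles the case in which every $w_a\le1/2$. If some $w_a>1/2$, the other terms sum to at most $\varphi(1-w_a)^r$, and (1) applies. ∎

### B.2 Variance without an Oracle

*Proof of Theorem 5.1.* Take $\omega=\rho/q\le1$ in Lemma B.1, so that $\gamma=\alpha-1$. We use induction on the maximal word length. If $\mathcal C$ consists of the empty word, take $\psi=1$.

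Otherwise, for each first letter $a$ that occurs, let $\mathcal C_a=\{u:au\in\mathcal C\}$ and $K_a=|\mathcal C_a|$. Induction gives statistics $\psi^{(a)}_u$ on positions $2,3,\dots$. For constants $c_a\in[0,1]$ define
$$
e_a=c_a+\frac{M^1}q\big(\mathbf 1\{z^1=a\}-c_a\big),\qquad \psi_{au}=e_a\psi^{(a)}_u .
$$
These are observable. The two factors are independent and $\mathbb Ee_a=\mathbf 1\{z^1=a\}$, so $\psi_{au}$ is unbiased. The inductive bound holds for every underlying string, so
$$
\mathbb E\sum_{v\in\mathcal C}\psi_v^2\le Q(c,z^1):=\sum_aK_a^\gamma\Big[\mathbf 1\{z^1=a\}+\omega\big(\mathbf 1\{z^1=a\}-c_a\big)^2\Big].
$$
Merge all letters that begin no word into one letter. The function $Q$ is convex in $c$, so the minimax theorem gives
$$
\min_c\max_bQ(c,b)=\max_w\min_c\sum_bw_bQ(c,b),
$$
where $w$ ranges over probability vectors. Given $w$, choose $c_a=w_a$. By Hölder's inequality and Lemma B.1, the sum becomes
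$$
\sum_aK_a^\gamma\varphi(w_a)\le\Big(\sum_aK_a\Big)^\gamma\Big(\sum_a\varphi(w_a)^r\Big)^{1/r}\le|\mathcal C|^\gamma .
$$
Hence some $c$ satisfies $Q(c,b)\le|\mathcal C|^\gamma$ for every $b$. ∎

The constants are found by one convex program at each node of the prefix tree. Solving each to relative accuracy $1/d$ costs at most a factor $e$ in the bound and does not affect unbiasedness. The construction therefore takes polynomial time.

### B.3 Finite Laws below Missing Rate One Half

*Proof of Theorem 5.2 for $\rho<1/2$.* If $n<s$, output zero. Otherwise append $s$ fixed nonblank entries to every string and mask them artificially. The *$t$-prefix* of a string is its initial segment through the $t$-th nonblank entry. For fixed $t$, the possible $t$-prefixes form a prefix-free set. The $s$-prefix determines the original string, by truncating or by padding with blanks. Let $\mu_t$ be the law of the $t$-prefix. It has at most $K$ atoms.

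We run $s$ rounds, each on $\lfloor n/s\rfloor$ fresh samples. Round $t$ starts from a set $\mathcal C_{t-1}$ of at most $K$ possible $(t-1)$-prefixes. The set $\mathcal C_0$ contains only the empty word. Let $\nu_t$ be the restriction of $\mu_t$ to extensions of words in $\mathcal C_{t-1}$.

Take $\psi_u$ from Theorem 5.1 for $\mathcal C_{t-1}$. For an extension $v=u\,0\cdots0\,b$ of length $i$ with $b\ne0$, put
$$
\Psi_v=\psi_u\cdot\prod_{|u|<l<i}\Big(1-\frac{M^l\,\mathbf 1\{z^l\ne0\}}q\Big)\cdot\frac{M^i\,\mathbf 1\{z^i=b\}}q .
$$
The factors use disjoint positions, so $\Psi_v$ is unbiased for $\nu_t(v)$. Each middle factor lies in $[-1,1]$ because $q\ge1/2$. At most $2s$ pairs $(i,b)$ have $z^i=b\ne0$. Hence $\sum_v\Psi_v^2\le8s\sum_u\psi_u^2$. The sample mean $\widehat\nu_t$ of $(\Psi_v)_v$ is finitely supported and, given the earlier rounds, satisfies
$$
\mathbb E\|\widehat\nu_t-\nu_t\|_2^2\le16s^2K^{\alpha-1}/n .
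$$

Let $\widetilde\nu_t$ keep the $K$ entries of $\widehat\nu_t$ that are largest in absolute value, and let $\mathcal C_t$ be its support. Since $\nu_t$ has at most $K$ nonzero entries, $\|\widetilde\nu_t-\nu_t\|_2\le2\|\widehat\nu_t-\nu_t\|_2$. The difference $\widetilde\nu_t-\nu_t$ has at most $2K$ nonzero entries. Thus $D_t:=\|\widetilde\nu_t-\nu_t\|_1$ satisfies $\mathbb ED_t\le12s\sqrt{K^\alpha/n}$.

The total mass of $\nu_t$ is $\mu_{t-1}(\mathcal C_{t-1})$, and at most $D_t$ of it lies outside $\mathcal C_t$. So $\mu_t(\mathcal C_t)\ge\mu_{t-1}(\mathcal C_{t-1})-D_t$, and
$$
\|\widetilde\nu_s-\mu_s\|_1\le D_s+1-\mu_{s-1}(\mathcal C_{s-1})\le\sum_{t=1}^sD_t .
$$
Let $\widehat\mu$ be the image of $\widetilde\nu_s$ under the map from $s$-prefixes to strings. Then $\mathbb E\|\widehat\mu-\mu\|_1\le12s^2\sqrt{K^\alpha/n}$. ∎

### B.4 Finite Laws at Higher Missing Rates

Here $q\le1/2$. Put $\beta=\log_2(1/q)\ge1$, so that $\bar\alpha=1+\beta$.

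**Lemma B.2.** Let $\nu$ be a finite positive measure on $\Sigma^d$ with $K$ atoms, and let $f$ be a signed measure on these atoms. Then
$$
\chi(f,\nu):=\sum_{o:\,\mathcal T\nu(o)>0}\frac{\mathcal Tf(o)^2}{\mathcal T\nu(o)}\ \ge\ \frac{\|f\|_2^2}{\|\nu\|_1K^{\beta-1}} .
$$

*Proof.* Let $D(u)=qu^{-\beta}-1=(2u)^{-\beta}-1$. We first show that, for real $y_a$ and positive $u_a$ with $\sum_au_a\le1$,
$$
\rho\Big(\sum_ay_a\Big)^2+\sum_aD(u_a)y_a^2\ge0. \tag{2}
$$
This is clear if there is one index, or if every $u_a\le1/2$. Otherwise let $u=u_0>1/2$, $v=1-u$ and $y=\sum_{a\ne0}y_a$. The function $1/D$ is increasing and superadditive on $(0,1/2)$. By Cauchy–Schwarz, $\sum_{a\ne0}D(u_a)y_a^2\ge D(v)y^2$.

It remains to check that the form $\rho(y_0+y)^2+D(u)y_0^2+D(v)y^2$ is nonnegative. Its diagonal entries are $q(u^{-\beta}-1)$ and $q(v^{-\beta}-1)$, and its off-diagonal entry is $\rho=q(2^\beta-1)$. With $t=v/u$,
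$$
\begin{aligned}
(u^{-\beta}-1)(v^{-\beta}-1)&=\beta^2\int_0^1(1+xt)^{\beta-1}dx\int_0^1(1+x/t)^{\beta-1}dx\\
&\ge\Big(\beta\int_0^1(1+x)^{\beta-1}dx\Big)^2=(2^\beta-1)^2,
\end{aligned}
$$
by Cauchy–Schwarz and $(1+xt)(1+x/t)\ge(1+x)^2$. The determinant is thus nonnegative, which proves (2).

Now use induction on $d$. The case $d=0$ is an identity. Let $f_a,\nu_a$ be the sections with first letter $a$. Say that $\nu_a$ has mass $w_a\|\nu\|_1$ and $\kappa_aK$ atoms. Splitting on whether the first entry is observed gives
$$
\chi(f,\nu)=\rho\,\chi\Big(\sum_af_a,\sum_a\nu_a\Big)+q\sum_a\chi(f_a,\nu_a).
$$
Put $u_a=(w_a\kappa_a^{\beta-1})^{1/\beta}$. Hölder's inequality gives $\sum_au_a\le1$. The measure $\sum_a\nu_a$ has at most $K$ atoms, so induction yields
$$
\|\nu\|_1K^{\beta-1}\chi(f,\nu)\ge\rho\Big\|\sum_af_a\Big\|_2^2+q\sum_au_a^{-\beta}\|f_a\|_2^2 .
$$
Applying (2) at each point of $\Sigma^{d-1}$ bounds the right side below by $\|f\|_2^2$. ∎

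*Proof of Theorem 5.2 for $\rho\ge1/2$.* Let $\mu,\mu'$ be laws with at most $K$ atoms each. Take $f=\mu-\mu'$ and $\nu=\mu+\mu'$. Since $\chi(f,\nu)\le2H^2(\mathcal T\mu,\mathcal T\mu')$ and $\|f\|_1^2\le2K\|f\|_2^2$, Lemma B.2 gives
$$
\|\mu-\mu'\|_1^2\le4q^{-1}K^\beta H^2(\mathcal T\mu,\mathcal T\mu'). \tag{3}
$$

Use two disjoint samples of size $n'=\lfloor n/2\rfloor$. From the first, list the observed pairs (position, nonblank symbol). At most $Ks$ pairs can occur. In the second, replace every entry whose pair is unlisted by a blank. This commutes with masking and changes $\mu$ into a law $\bar\mu$ with at most $K$ atoms. A pair of probability $p$ contributes at most $p(1-qp)^{n'}\le1/(qn')$ to the expected probability of a change. Hence
$$
\mathbb E\|\bar\mu-\mu\|_1\le2\min\{1,Ks/(qn')\}\le2\sqrt{Ks/(qn')} .
$$

Let $\mathcal F$ consist of the laws with weights in $(Kn^2)^{-1}\mathbb Z$ on at most $K$ strings, each built from at most $s$ listed pairs. Then
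$$
\log|\mathcal F|\le K\{s\log(Ks+1)+\log(Kn^2+1)\}.
$$
Some $\mu'\in\mathcal F$ satisfies $\|\mu'-\bar\mu\|_1\le n^{-2}$. The second sample can be coupled to a masked sample from $\mu'$ with failure probability at most $1/n$. Let $\widehat\mu$ maximize the masked likelihood over $\mathcal F$. Lemma A.3 and (3) give
$$
\mathbb E\|\widehat\mu-\mu'\|_1\le\sqrt{\frac{8K^\beta(1+\log|\mathcal F|)}{qn'}}+\frac2n
$$
conditionally on the first sample. Adding the errors proves the theorem. ∎

### B.5 The Upper Bound

*Proof of Theorem 4.1(a).* We may assume that $n$ is large. Let $\zeta=n^{-1/\max\{2,k\bar\alpha\}}$, and let $J$ be the least integer with $h_J\le\zeta$. Then $J\le\ell$ and $h_J\ge n^{-1/2}/2$. We first use $n$ pilot records and $n$ main records to obtain error $\lesssim\zeta$ with probability $1-o(1)$.

**Step 0: splitting the masks.** Put $\eta=1/\ell$ and define $q_*$ by $(1-\eta)(1-q_*)=1-q$. The union of an independent $\eta$-mask and $q_*$-mask is a $q$-mask. For each record, draw such a pair $(\Lambda',\Lambda'')$ from its conditional law given that the union equals $\Lambda$. Then $X$, $\Lambda'$ and $\Lambda''$ are independent, and $X$ is observed on both sets.

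We have $q-O(1/\ell)\le q_*<q$. For large $n$, the numbers $q_*$ and $q$ fall in the same case of the definition of $\bar\alpha$. Hence $\bar\alpha(q_*)=\bar\alpha(q)+O(1/\ell)$.

**Step 1: filling in the pilot records.** Index the pilot records by $u,v$. Call $v\ne u$ a *neighbor of $u$ at scale $j$* if $\Delta_j(X_u,X_v;\Lambda'_u\cap\Lambda'_v)\le1$. Let $m=\lceil5\ell/q_*\rceil$. If $u$ has at least $m$ neighbors, take the first $m$. Define $c_{u,j}^i=X_v^i$ for the first of them with $i\in\Lambda''_v$. If there is none, call $i$ *unfilled* and set $c_{u,j}^i=0$. Let $\mathcal D_j$ be the set of resulting vectors $c_{u,j}$.

With probability $1-O(J/n^2)$, the following hold for all $u$ and all $1\le j\le J$:

(i) every neighbor $v$ of $u$ satisfies $\Delta_j(X_u,X_v)^2\le8\ell^3$;

(ii) whenever $c_{u,j}$ is defined, the restriction of $X_u$ to the unfilled coordinates has norm at most $h_J$.

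For (i), Lemma A.1 with an $\eta^2$-mask bounds each failure probability by $en^{-4}$. For (ii), the neighbors are chosen independently of the masks $\Lambda''$. A coordinate is therefore unfilled with probability $(1-q_*)^m\le n^{-5}$, and the expected squared norm is at most $n^{-5}$. Markov's inequality and union bounds give the claim. On this event,
$$
\Delta_j(c_{u,j},X_u)\le R_0:=\sqrt{8m\ell^3+1}.
$$

Partition $S$ into at most $Ah_j^{-k}$ Borel cells of diameter at most $h_j$. Records in one cell are neighbors. If a fresh $X$ lies in a cell with more than $m$ pilot records, then $\Delta_j(X,\mathcal D_j)\le R_1:=R_0+1$. By exchangeability, the expected mass of the other cells is at most $(m+1)Ah_j^{-k}/(n+1)$. By Markov's inequality, with probability $1-o(1)$,
$$
p^\star\{x:\Delta_j(x,\mathcal D_j)>R_1\}\lesssim h_j^{-k}/n\qquad\text{for all }j. \tag{4}
$$
Fix a pilot sample with this property.

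**Step 2: assigning centers.** For a main record, say that $c\in\mathcal D_j$ *fits* if $\Delta_j(X,c;\Lambda')\le R_1$. Put $R_2^2=2\ell(R_1^2+4\ell)$. Call the record *regular* if, at every scale $j$, every fitting $c$ satisfies $\Delta_j(X,c)\le R_2$. This is a property of $(X,\Lambda')$. By Lemma A.1, a record is irregular with probability at most $Jn^{-3}$.

Partition $(\mathcal D_j,\Delta_j)$ by Lemma A.2 with $b=2R_2+1$. Let $\tau\in\{0,\dots,J\}$ be the largest index such that the record has a fit at each of the scales $1,\dots,\tau$. For $1\le j\le\tau$, let $a_j$ be the center of the cluster containing the first fitting element of $\mathcal D_j$. We use two facts.

(iii) A regular record has $\Delta_j(X,a_j)\le R:=R_2+b\log_2n$.

(iv) Regular records with $X$ in a given set of Euclidean diameter at most $h_j$ produce at most $1+\log_2n$ values of $a_j$.

Fact (iv) holds because all their fitting elements lie in a set of $\Delta_j$-diameter at most $b$.

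**Step 3: rounding.** Draw independent shifts $U_j^i\sim\mathrm{Unif}[1/4,3/4]$, shared by all main records. For $1\le j\le\tau$ put
$$
I_j^i=\Big\lfloor\frac{X^i-a_j^i}{h_j}+U_j^i\Big\rfloor,\qquad Y_j=a_j+h_jI_j ,
$$
and put $a_0=I_0=Y_0=0$. The map $t\mapsto\lfloor t+U_j^i\rfloor$ vanishes for $|t|<1/4$ and moves $t$ by at most $3\min\{1,|t|\}$. By (iii), a regular record therefore satisfies, for $0\le j\le\tau$,
$$
\|Y_j-X\|_2\le3Rh_j,\qquad \#\{i:I_j^i\ne0\}\le16R^2. \tag{5}
$$

Define a string $Z_j$ with positions $0,\dots,d$. If $j>\tau$, it is entirely blank. Otherwise position $0$ holds $(a_{j-1},a_j)$, regarded as nonblank. Position $i\ge1$ holds $(I_{j-1}^i,I_j^i)$, with $(0,0)$ as the blank. A nonblank $Z_j$ determines $(Y_{j-1},Y_j)$. For regular records it has at most $s=\lceil32R^2\rceil+1$ nonblank entries.

We now count its values. Cover $S$ by at most $A(256R^2/h_j)^k$ sets of diameter at most $h_j/(256R^2)$. Fix one such set $F$ and a pair $(a_{j-1},a_j)$ produced by a regular record with $X=x\in F$. By (iv), there are at most $(1+\log_2n)^2$ such pairs. They do not depend on the shifts.

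If $|x^i-a_j^i|<h_j/8$, then $I_j^i=0$ throughout $F$. By (iii), at most $64R^2$ coordinates remain. Each of these takes at most two values on $F$. It takes two with probability at most $1/(128R^2)$, independently across coordinates, because the shifts have density at most $2$. The expected number of values of $I_j$ on $F$ is thus at most
$$
\big(1+1/(128R^2)\big)^{64R^2}\le e^{1/2}.
$$
The same bound holds for $I_{j-1}$, whose shifts are independent of these. Sum over $F$ and over pairs of centers, and apply Markov's inequality. With probability $1-o(1)$, for every $j$, regular records produce at most
$$
K_j:=\big\lceil\ell^2(1+\log_2n)^2A(256R^2/h_j)^k\big\rceil\lesssim h_j^{-k}
$$
values of $Z_j$. Fix shifts with this property.

**Step 4: estimating the laws of the strings.** The string $Z_j$ is a function of $(X,\Lambda')$, so it is independent of $\Lambda''$. The quantities $\tau$ and $a_j$ are observable, and position $i\ge1$ can be computed whenever $i\in\Lambda''$. Masking position $0$ artificially gives an exact masked copy of $Z_j$ with observation rate $q_*$.

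Let $\mu_j$ be the law of $Z_j$ when irregular records are assigned the blank string. With probability $1-o(1)$, this replacement affects none of the $n$ main records. Apply Theorem 5.2 with parameters $K_j,s,q_*$. Since $\log K_j=O(\ell)$, replacing $\bar\alpha(q_*)$ by $\bar\alpha$ costs a constant factor. By Markov's inequality, with probability $1-o(1)$,
$$
\|\widehat\mu_j-\mu_j\|_1\lesssim\sqrt{h_j^{-k\bar\alpha}/n}\qquad\text{for all }j. \tag{6}
$$

**Step 5: combining the scales.** Call a string $z$ *admissible at scale $j$* if it decodes to a pair $(y_-(z),y_+(z))$ at distance at most $9Rh_j$. By (5), every nonblank atom of $\mu_j$ is admissible. Define the signed measure
$$
\widehat\pi=\delta_0+\sum_{j=1}^J\ \sum_{z\text{ admissible}}\widehat\mu_j(z)\big(\delta_{y_+(z)}-\delta_{y_-(z)}\big).
$$
With $\mu_j$ in place of $\widehat\mu_j$, the sum telescopes to the law of the vector that equals $Y_\tau$ for regular records and $0$ otherwise. Hence
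$$
\|\widehat\pi-p^\star\|_{\rm KR}\le9R\sum_jh_j\|\widehat\mu_j-\mu_j\|_1+3R\,\mathbb Eh_\tau+Jn^{-3}.
$$
If $\tau=j-1<J$, the record has no fit at scale $j$, so $\Delta_j(X,\mathcal D_j)>R_1$. By (4), this has probability $\lesssim\min\{1,h_j^{-k}/n\}\le\sqrt{h_j^{-k\bar\alpha}/n}$. Together with (6),
$$
\Gamma:=\|\widehat\pi-p^\star\|_{\rm KR}\lesssim h_J+n^{-1/2}\sum_{j=1}^Jh_j^{1-k\bar\alpha/2}\lesssim\zeta .
$$

Let $V$ be the finite support of $\widehat\pi$. Testing against $\mathrm{dist}(\cdot,V)$ gives $\mathbb E\,\mathrm{dist}(X,V)\le\Gamma$. So the nearest-point projection of $p^\star$ onto $V$ is within $2\Gamma$ of $\widehat\pi$. A probability measure on $V$ closest to $\widehat\pi$ in $\|\cdot\|_{\rm KR}$ is therefore within $3\Gamma$ of $p^\star$. It is found by linear programming. Projecting its atoms onto the unit ball does not increase the error.

**Step 6: a bound in expectation.** Divide the actual sample into $\lceil8\ell\rceil$ blocks and run the construction on each. Where it is undefined, return $\delta_0$. Each estimate has error at most a deterministic $\Gamma'\lesssim\zeta$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them do so with probability at least $1-1/n$.

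Return the estimate that is the center of the smallest $W_1$-ball containing more than half of the estimates. On that event its error is at most $3\Gamma'$, and it is always at most $2$. This proves the risk bound. Since $K_j\lesssim n$, every step takes polynomial time when $\rho<1/2$. ∎

### B.6 The Lower Bound

*Proof of Proposition 5.3.* Choose $t$ to maximize $\binom mtq^{-t}$, and put $N=\binom mt$. For $m>1/q$ we have $1\le t\le m-1$, so $N\ge m$. Also
$$
Nq^{-t}\ge\frac{(1+1/q)^m}{m+1}\ge\frac{2n}m. \tag{7}
$$
For signs $\sigma=(\sigma_B)_{B\subseteq[m],\,|B|=t}$, define
$$
\xi_\sigma(z)=\frac1{4\sqrt{mN}}\sum_{|B|=t}\sigma_B\prod_{i\in B}(-1)^{z^i},\qquad \mu_\sigma(z)=2^{-m}(1+\xi_\sigma(z)).
$$
For uniform signs, Hoeffding's inequality gives $\Pr\{\|\xi_\sigma\|_\infty>1/2\}\le2^{m+1}e^{-2m}\le1/2$. A Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of all sign vectors. Greedy selection thus yields at least $e^{N/8}/2$ vectors with $\|\xi_\sigma\|_\infty\le1/2$ and pairwise distance above $N/4$. Each defines a probability law.

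For two selected vectors, $|\xi_\sigma-\xi_{\sigma'}|\le1$. Taking expectations over uniform $z$ and using orthogonality,
$$
\|\mu_\sigma-\mu_{\sigma'}\|_1=\mathbb E|\xi_\sigma-\xi_{\sigma'}|\ge\mathbb E(\xi_\sigma-\xi_{\sigma'})^2\ge\frac1{16m}.
$$

Under a mask $\Lambda$, only the terms with $B\subseteq\Lambda$ survive. So the $\chi^2$ divergence of $\mathcal T\mu_\sigma$ from the masked uniform law is $q^t/(16m)$. By (7), the Kullback–Leibler divergence for $n$ samples is at most $nq^t/(16m)\le N/32$. Fano's inequality bounds the average error probability below by
$$
1-\frac{N/32+\log2}{N/8-\log2},
$$
which is at least $1/2$ for large $m$. ∎

*Proof of Theorem 4.1(b).* The laws on two points at unit distance in the ball belong to the class. Le Cam's two-point bound for a Bernoulli parameter gives $\mathcal R_{n,d}\ge cn^{-1/2}$, even without masking. This handles bounded $n$ and the case $k\alpha\le2$.

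For large $n$, let $m=\lceil\alpha^{-1}\log_2(4n)\rceil\le d$ and $b=\sqrt{4^{1/k}-1}$. Embed $\{0,1\}^m$ in $\mathbb R^d$ by
$$
z\mapsto\big(b2^{-1/k}z^1,\dots,b2^{-m/k}z^m,0,\dots,0\big).
$$
Since $\sum_{i>t}b^24^{-i/k}=4^{-t/k}$, the image lies in the unit ball. Fixing the first $t$ bits leaves a set of diameter at most $2^{-t/k}$. The image is thus covered by at most $2^{\lceil k\log_2(1/r)\rceil}\le2r^{-k}$ sets of diameter at most $r$. Every law on it belongs to $\mathcal P_d(k,A)$.

The embedding acts coordinatewise, so masked points carry the same information as masked strings. Distinct points are at least $b2^{-m/k}$ apart. The laws of Proposition 5.3 are therefore separated in $W_1$ by at least $b2^{-m/k}/(32m)$. An estimate with error below half this separation would identify the law. Hence
$$
\mathcal R_{n,d}\ge\frac{b\,2^{-m/k}}{128\,m}\ge\frac{c\,n^{-1/(k\alpha)}}{\log n}.\qquad∎
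$$

### B.7 Consequences for Flow Matching and Completion

*Proof of Corollary 4.2.* (a) Write $\widehat p=\sum_iw_i\delta_{y_i}$. Let $X_1\sim\widehat p$ and $X_t=(1-t)X_0+tX_1$. The minimizer is the conditional mean of $X_1-X_0$ given $X_t=x$:
$$
\widehat v(x,t)=\sum_i\pi_i(x,t)\frac{y_i-x}{1-t},\qquad \pi_i(x,t)\propto w_i\exp\Big\{-\frac{\|x-ty_i\|_2^2}{2(1-t)^2}\Big\}.
$$
This field is smooth, and Lipschitz in $x$ uniformly for $t$ bounded away from $1$. Its flow carries $p_0$ to the law of $X_t$ for every $t<1$ (Lipman et al., 2023). That law is within $(1-t)\mathbb E\|X_1-X_0\|_2\le2(1-t)\sqrt d$ of $\widehat p$ in $W_1$. Apply Theorem 4.1(a).

(b) Duality gives $\sup_\theta|\widehat{\mathcal L}(\theta)-\mathcal L_{\rm FM}(\theta)|\le L_gW_1(\widehat p,p^\star)$. As in Khan et al. (2026), apply this at $\widehat\theta$ and at an arbitrary competitor. Then take expectations. ∎

*Proof of Proposition 4.3.* Let $X^1$ be uniform on $N$ points of $[0,\tfrac12N^{-1/k}]$. Let $X^2=\xi(X^1)\in\{0,1/2\}$, and set the other coordinates to zero. The support is covered by two sets when $r\ge N^{-1/k}$, and by $N\le r^{-k}$ points otherwise. So the law belongs to the class.

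Choose the values of $\xi$ independently and uniformly. With probability at least $q\rho(1-n/N)$, a fresh record shows $X^1$, hides $X^2$, and has a value of $X^1$ that belongs to no training record. The true conditional law of $X^2$ is then a point mass at a location independent of the training data. Any proposed law has average $W_1$ distance at least $1/4$ from it. Let $N\to\infty$. ∎

### B.8 Incoherent Supports

*Proof of Proposition 5.4.* Run Steps 0 and 1 of Appendix B.5 on all $n$ records, with $J$ the least integer such that $h_J\le n^{-1/2}$. Statements (i) and (ii) hold with probability $1-O(\ell/n^2)$. For $x,y\in S$,
$$
\Delta_j(x,y)\ge\frac{\|x-y\|_2}{\max\{h_j,\|x-y\|_\infty\}}\ge\min\Big\{\frac{\|x-y\|_2}{h_j},\ 3\ell^{3/2}\Big\}.
$$
By (i), neighbors satisfy $\|X_u-X_v\|_2^2\le8\ell^3h_j^2$. With (ii), this gives $\|c_{u,j}-X_u\|_2\le R_0h_j$.

Replace each record by $c_{u,j}$ at the finest scale where it is defined, or by $0$ if there is none. Project onto the unit ball and take the empirical measure. A record that is not filled at scale $j$ lies in a cell with at most $m$ records. There are at most $mAh_j^{-k}$ such records. The average imputation error is therefore
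$$
\lesssim h_J+\sum_jh_j\min\{1,h_j^{-k}/n\}\lesssim n^{-1/\max\{2,k\}}.
$$
Under Assumption 3.2, the empirical measure of the complete records has expected $W_1$ error at most $C\ell\,n^{-1/\max\{2,k\}}$ (Dudley, 1969; Boissard and Le Gouic, 2014). The triangle inequality completes the proof. ∎
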